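\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[labelfont=bf,font=small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}

\title{The price of buffer downscaling on line metrics \\ by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the offline reordering buffer problem on a line of $n$ equidistant
sites. Bienkowski et al.\ proved that, for every constant $\delta \in (0,1)$,
shrinking the buffer from $k$ to $(1-\delta) \cdot k$ can increase the optimal
cost by a factor of $\Omega(\min\{k, \log n\})$. We give a short proof of this
theorem by counting one quantity in two ways. It treats all values of $k$ and
$n$ at once, and the resulting factor is linear in~$\delta$.
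\end{abstract}

\section{Introduction}

An input to the reordering buffer problem is a sequence of requests, each
located at a site of a metric space. An algorithm reads the requests in order
into a buffer of size $k$, and it may read the next one only if fewer than $k$
are pending. It serves a pending request, and thereby frees a slot, by bringing
its only server to the site of that request. All requests must eventually be
served, and the cost is the length of the server's route. For a given input and
starting site, $\OPT(k)$ denotes the least cost achievable offline with a
buffer of size~$k$.

The problem is due to R\"acke, Sohler and Westermann~\cite{RSW02}. For a line
of $n$ equidistant sites, Gamzu and Segev~\cite{GS09} gave an
$O(\log n)$-competitive online algorithm, and Englert~\cite{Eng18} later found
a simpler proof of their bound.

\subsection{Buffer downscaling}

How much larger than $\OPT(k)$ can $\OPT(h)$ be when $h < k$? An upper bound on
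this ratio turns any guarantee against $\OPT(h)$ into one against $\OPT(k)$. On
uniform metrics with $h = k/4$, the ratio is $O(\log k)$ by a result of Englert
and Westermann~\cite{EW05}, and Aboud~\cite{Abo08} showed that this is tight.

On the line, the ratio can be much larger. Barman, Chawla and
Umboh~\cite[Appendix~A]{BCU12} proved that it can be $\Omega(k)$ for $h = k/4$
and $n = 2^k$. Bienkowski et al.~\cite{BBJ18} obtained
$\Omega(\min\{k, \log n\})$ for all $k$ and $n$ and for $h = (1-\delta) \cdot k$
with any constant $\delta \in (0,1)$. Their proof derives a three-parameter
recurrence for the cost of a block of the input, bounds its solution by
induction using a tuned auxiliary function, and then reduces the general case
to the case $n = 2^k+1$.

\subsection{Buffer downscaling by double counting (our result)}

We give a direct proof of the theorem of Bienkowski et al., in the following
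explicit form.

\begin{theorem}
\label{thm:main}
Let $n \geq 2$ and $1 \leq h < k$ be integers. On a line of $n$ equidistant
sites, with any starting site, there is an input for which
\[
  \frac{\OPT(h)}{\OPT(k)} \;\geq\;
  \frac{1}{80} \cdot \frac{k-h}{k} \cdot \min\{k, \lfloor \log_2 n \rfloor\} \enspace.
\]
In particular, if $h \leq (1-\delta) \cdot k$ for some $\delta \in (0,1)$, the
ratio is $\Omega(\delta \cdot \min\{k, \log n\})$.
\end{theorem}

For comparison, the key lemma of~\cite{BBJ18} has a factor of order
$\delta^2 / \log(1/\delta)$, for small $\delta$, in place of our~$\delta$.

The outline of the input comes from~\cite{BCU12,BBJ18}. Large groups of
requests, called anchors, pull the server along the line, while other requests
wait ahead of it at logarithmically many scales. In those papers, requests of
many scales may wait at the same site, and one parameter of the recurrence
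in~\cite{BBJ18} keeps track of their number. We instead put the requests of
scale $2^i$ only at \emph{odd} multiples of $2^i$. The waiting requests are then
always spread out geometrically, and a count suffices: an algorithm with the
smaller buffer must constantly be ahead of schedule on $k-h$ requests, whereas
the total waiting time that it saves by a trip is at most proportional to the
length of the trip.

The tools are familiar from elsewhere. Keeping one odd multiple of each power
of two is the pattern of Gosper's loop detector~\cite[Item~132]{HAKMEM} and of
the Tower of Hanoi backup rotation, here with time reversed. Equating summed
occupancy with summed waiting time is the idea behind Little's
law~\cite{Lit61}. Cutting a route at sites that every algorithm has to visit is
also used in~\cite{BCU12}. Our proof does not rely on any cited result.

\section{The construction}

Fix $n$, $h$ and $k$ as in Theorem~\ref{thm:main}. Let the sites be
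$0, \ldots, n-1$, with unit distance between neighbors, and set
\[
  \ell = \lfloor \log_2 n \rfloor \enspace, \qquad
  N = 2^{\ell-1} \enspace, \qquad
  \beta = \lceil k/\ell \rceil \enspace,
\]
so that $2N \leq n < 4N$. This section establishes the following bound.

\begin{lemma}
\label{lem:key}
There is an input for which $\OPT(h) / \OPT(k) \geq (k-h) / (40 \beta)$.
\end{lemma}

A site has \emph{rank} $i$ if it is an odd multiple of $2^i$. For
$0 \leq t < N$ and $0 \leq i < \ell$, let $x_i(t)$ be the smallest site of
rank $i$ that is greater than $t$; see Figure~\ref{fig:input}. It exists
because $2N - 2^i \geq N$ is a site of rank $i$. Consecutive odd multiples of
$2^i$ differ by $2^{i+1}$, and hence
\begin{equation}
\label{eq:near}
  x_i(t) - t \;\leq\; 2^{i+1} \enspace.
\end{equation}

Write $k-1 = k_0 + \cdots + k_{\ell-1}$ with integers $0 \leq k_i \leq \beta$.
With each site of rank $i$ we associate one \emph{packet} of $k_i$
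\emph{regular} requests located at that site. Let $A_t$ be the union of the
packets of the sites $x_0(t), \ldots, x_{\ell-1}(t)$, so that $|A_t| = k-1$. An
\emph{anchor} is a group of $k$ further requests at a single site.

The input consists of \emph{steps} $t = 0, \ldots, N-1$, followed by a final
anchor at site $N$. In step $t$, first an anchor arrives at site $t$, and then
come those requests of $A_t$ that have not arrived earlier, in any order. If
$s \leq t$ and $x_i(s) > t$, then $x_i(s) = x_i(t)$. Therefore,
\begin{equation}
\label{eq:ahead}
  A_t = \{\text{regular requests that arrive in steps $0, \ldots, t$
  at sites greater than $t$}\} \enspace.
\end{equation}

\begin{figure}[t]
\centering
\begin{tabular}{c|cccccccc}
$t$      & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 \\ \hline
$x_0(t)$ & \textbf{1} & \textbf{3} & 3 & \textbf{5} & 5 & \textbf{7} & 7 & \textbf{9} \\
$x_1(t)$ & \textbf{2} & 2 & \textbf{6} & 6 & 6 & 6 & \textbf{10} & 10 \\
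$x_2(t)$ & \textbf{4} & 4 & 4 & 4 & \textbf{12} & 12 & 12 & 12 \\
$x_3(t)$ & \textbf{8} & 8 & 8 & 8 & 8 & 8 & 8 & 8
\end{tabular}
\caption{The input for $n = 16$. Column $t$ lists the sites whose packets form
$A_t$. The packets in bold arrive in step $t$, after the anchor at site $t$.}
\label{fig:input}
\end{figure}

\subsection{Upper bound for the larger buffer}

\begin{lemma}
\label{lem:upper}
$\OPT(k) \leq 8N$.
\end{lemma}

\begin{proof}
Move to site $0$ and sweep the line once, serving stored requests as their
sites are reached. At each site $t \leq N$, stop to read and serve the requests
of its anchor one at a time, and then, if $t < N$, read and store the rest of
step $t$. By~\eqref{eq:ahead}, the stored regular requests always form a subset
of one of the sets $A_t$. They thus occupy at most $k-1$ slots, which leaves one
for the anchor requests. The cost is at most $2n \leq 8N$.
\end{proof}

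\subsection{Lower bound for the smaller buffer}

The choice of odd multiples matters because of the following observation.

\begin{lemma}
\label{lem:spread}
For $0 \leq t < N$ and $d > 0$, let $I = \{ i : x_i(t) - t \leq d \}$. Then
$\sum_{i \in I} (x_i(t) - t) \leq 5d$.
\end{lemma}

\begin{proof}
Assume that $I$ is nonempty. Its largest element $j$ contributes at most $d$.
For any other $i \in I$, the sites $x_i(t)$ and $x_j(t)$ are distinct multiples
of $2^i$ in $(t, t+d]$, so $2^i < d$. By~\eqref{eq:near}, these elements
together contribute at most $\sum_{i \geq 0 :\, 2^i < d} 2^{i+1} \leq 4d$.
\end{proof}

\begin{lemma}
\label{lem:lower}
$\OPT(h) \geq (k-h) \cdot N / (5\beta)$.
\end{lemma}

\begin{proof}
Fix an algorithm with buffer $h$. For $0 \leq t \leq N$, let $\tau_t$ be the
moment just after it first serves a request of the anchor at site $t$. An anchor
does not fit in the buffer, so at $\tau_t$ this anchor has been read only in
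part. In particular, $\tau_0 < \cdots < \tau_N$, and the regular requests of
step $t$ are read between $\tau_t$ and $\tau_{t+1}$. We call this time interval
\emph{period} $t$, and let $d_t$ be the distance traveled during it.

If a regular request is served in period $t$ at a site $x > t$, we say that it
has \emph{lead} $x - t$. All other requests have lead $0$. We estimate the sum
$L$ of all leads in two ways.
\begin{enumerate}
\item For each $t < N$, at the moment $\tau_{t+1}$ all $k-1$ requests of $A_t$
have been read. At most $h-1$ of them are pending, as a slot has just been
freed. Hence at least $k-h$ requests of $A_t$ are served in periods
$0, \ldots, t$. Sum these counts over $t$. A request served in period $s$ at
site $x$ is counted only if $s \leq t < x$, so the number of times it is counted
is at most its lead. Thus $L \geq (k-h) \cdot N$.

\item A request served with positive lead in period $t$ belongs to $A_t$,
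by~\eqref{eq:ahead}. Its site is at most $t + d_t$, because the server starts
the period at site $t$. Each packet has at most $\beta$ requests, so by
Lemma~\ref{lem:spread} the leads in period $t$ sum to at most $5\beta \cdot d_t$.
Thus $L \leq 5\beta \cdot \sum_t d_t$.
\end{enumerate}
Consequently, the algorithm pays at least
$\sum_t d_t \geq (k-h) \cdot N / (5\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
There are anchors at two different sites, so $\OPT(k) > 0$. Divide the bound of
Lemma~\ref{lem:lower} by that of Lemma~\ref{lem:upper}.
\end{proof}

\section{The resulting cost separation}

The construction already covers all buffer sizes and line lengths, and it only
remains to estimate~$\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substitute $\beta \leq 2 \max\{1, k/\ell\} = 2k / \min\{k, \ell\}$ into
Lemma~\ref{lem:key}.
\end{proof}

We close with two remarks on the model. First, the separation persists for
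arbitrarily large costs. If the input is repeated many times, the proofs of
Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply to each copy separately: the
first allows any starting site, and the second counts only the requests and
periods of the copy in question.

Second, the analysis in~\cite{BBJ18} lets a request that arrives at the server's
position be served without occupying a slot. For this variant, use our input
with $k+1$ in place of $k$. The sweep then stores at most $k$ requests, and any
algorithm with buffer $h$ in the variant is an algorithm with buffer $h+1$ in
our sense. Since $k+1 \leq 2k$, Theorem~\ref{thm:main} holds for the variant
with $160$ in place of $80$.

\end{document}
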